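# Core–Halo Universality of Rényi Complexity Maximizers on Large State Spaces, and Its Failure at Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Several measures of statistical complexity are maximized by a core–halo distribution, in which one state dominates and all others are equally likely. We ask whether this shape depends on the formula chosen. We consider all finite linear combinations of Rényi entropies of orders in $(0,\infty)$, and call a nonzero combination a complexity if it is nonnegative and vanishes on uniform distributions. We prove that, for each fixed complexity and every sufficiently large number $N$ of states, all maximizers are exactly core–halo. For fixed $N$ the situation is reversed. A distribution with positive entries and a single most probable state is the unique maximizer, up to permutation, of some complexity if and only if none of its tensor powers can be refactored into other $N$-state distributions. Almost every distribution has this property, and a nonuniform geometric distribution has it exactly when $N$ is prime.

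## 1 Introduction

A statistical complexity is meant to be small for both an ordered and a fully random system. Many formulas meet this requirement. A conclusion about the most complex states is therefore informative only to the extent that it survives a change of formula.

The measure of López-Ruiz, Mancini and Calbet [1] is maximized by one dominant probability above a uniform background [2]. Its exponential variants have logarithms $H_1-H_2$ [3] and $H_\alpha-H_\beta$ [4], where $H_\alpha$ is the Rényi entropy. For $\alpha<\beta$ their maximizers have the same shape, by the sharp bounds between two Rényi entropies [5, 6]. Sharma [7] recently obtained this *core–halo* shape for

$$\Phi_q=H_1+(2q-2)H_q-(2q-1)H_{2q},\qquad q>1,$$

and suggested that it may be independent of the particular complexity measure.

The existing evidence points both ways. The core–halo shape also maximizes the heat capacity [8, 9]. However, numerical optimization of a thermometer over a range of temperatures produces additional levels [10]. The closest general result is that of Harremoës [5]: the boundary of the joint range of $m$ Rényi entropies is attained by distributions with at most $m$ distinct positive values. That bound grows with $m$, and it does not determine which of these distributions maximize a linear combination.

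The objective of this paper is to determine which distributions can be maximally complex. The answer depends on whether the complexity or the number of states is fixed first.

First, for any fixed linear combination of Rényi entropies of positive finite orders, the maximum on a sufficiently large state space is attained on the segment joining a Dirac distribution to the uniform one. For a complexity, every maximizer is then exactly core–halo (Theorem 1). There is no restriction on the number of entropies or on the pattern of their signs.

Second, for a fixed number of states we characterize the possible unique maximizers among distributions with positive entries and a single most probable state (Theorem 2). The only obstruction is arithmetic. It is the phenomenon behind Sicherman's relabelled dice [11].

Sections 2 and 3 introduce the notation and a kernel representation. Section 4 analyzes the stationary equation, Section 5 excludes competing configurations, and Section 6 states the core–halo theorem. Section 7 treats the problem at fixed size, using a lemma proved in Appendix A. Sections 8 and 9 give examples and conclusions.

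## 2 Necessary Concepts

### 2.1 Probability distributions and Rényi entropies

Let $\Delta_N$ be the simplex of distributions $W=(w_1,\dots,w_N)$, with $N\ge2$. Entries are listed in decreasing order, and $\cong$ denotes equality up to permutation. We write $L=\ln N$ and $L'=\ln(N-1)$. A distribution is *core–halo* if $w_1>w_2=\dots=w_N>0$.

With $P_\alpha=\sum_iw_i^\alpha$, the Rényi entropies are $H_\alpha=(1-\alpha)^{-1}\ln P_\alpha$ and $H_1=-\sum_iw_i\ln w_i$. For $0<\alpha<\infty$ they are continuous on $\Delta_N$ and additive under tensor products.

### 2.2 Escort distributions

Define energies $E_i=\ln(w_1/w_i)\in[0,\infty]$. For $t>0$ put

$$Z(t)=\sum_ie^{-tE_i},\qquad \psi(t)=\ln Z(t),\qquad \pi_t(i)=\frac{e^{-tE_i}}{Z(t)}.$$

The escort distribution $\pi_t$ has mean energy $U=-\psi'$, energy variance $\psi''$, and Shannon entropy

$$S=\psi-t\psi',\qquad S'=-t\psi''\le0 .$$

Integrating $(\psi/t)'=-S/t^2$ gives the known relation between Rényi entropy and free energy [12]:

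$$H_\alpha=\frac{\alpha}{\alpha-1}\int_1^\alpha\frac{S(t)}{t^2}\,dt,\qquad H_1=S(1). \tag{2.1}$$

Thus $H_\alpha$ is the average of $S$ under a probability measure. We denote the distribution function of that measure by $k_\alpha$.

## 3 Generalized Statistical Complexity

### 3.1 Definition of the class

A *Rényi functional* is a finite sum

$$\Phi=\sum_j\gamma_jH_{\alpha_j},\qquad \gamma_j\in\mathbb R,\quad 0<\alpha_j<\infty,$$

with distinct orders $\alpha_j$. It is *balanced* if $\sum_j\gamma_j=0$, that is, if it vanishes on all uniform distributions. A *complexity* is a nonzero balanced functional that is nonnegative on every finite distribution.

### 3.2 Kernel representation

Let $T=\{1\}\cup\{\alpha_j\}$ and define the *kernel* $k=\sum_j\gamma_jk_{\alpha_j}$. It equals $0$ below $\min T$ and $\sum_j\gamma_j$ above $\max T$. Between consecutive points of $T$ it is affine in $1/t$. Its only possible discontinuity is at $1$, where we assign it the larger one-sided limit.

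Let $\mu$ be the measure of mass $L$ on $[0,\infty]$ with $\mu((t,\infty])=S(t)$ for $0<t<\infty$. Its density on $(0,\infty)$ is $t\psi''$. Equation (2.1) and Fubini's theorem give

$$\boxed{\Phi(W)=\mathcal A[\psi]=\int k\,d\mu,\qquad \mathcal A[f]:=\int(f-tf')\,dk.} \tag{3.1}$$

The functional $\mathcal A[f]$ is a linear combination of $f(t)$, $t\in T$, and $f'(1)$. The last term is present exactly when $k$ jumps.

For $\tau>0$, the *trial distribution at* $\tau$ is the core–halo distribution with halo energy $L'/\tau$. As $N\to\infty$, its ratio $S(t)/L$ tends to $1$ for $t<\tau$ and to $0$ for $t>\tau$. Hence $\Phi/L\to k(\tau)$ for $\tau\ne1$. It follows that $\Phi$ is nonnegative on all distributions if and only if $k\ge0$, and that

$$\max_{\Delta_N}\Phi=(\kappa+o(1))L,\qquad \kappa:=\max k. \tag{3.2}$$

### 3.3 Statement of the variational problem

Maximizing $\Phi$ is the same as minimizing the *loss*

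$$\Lambda(W)=\kappa L-\Phi(W)=\int(\kappa-k)\,d\mu\ge0 .$$

Until the end of Section 5 we assume

$$\kappa>\max\Big(0,\sum_j\gamma_j\Big). \tag{3.3}$$

The set $\mathcal P=\{k=\kappa\}$ then has finitely many components $[a,b]$, with $a,b\in T$. A component is a *plateau* if $a<b$. A one-point component is a *corner* if $k$ is continuous there, and a *jump* otherwise. A jump can occur only at $1$.

Given $\tau$ in a component $[a,b]$, write $k=k_-+k_+$ with $k_-(t)=k(\min(t,\tau))$. Split $\mathcal A=\mathcal A_-+\mathcal A_+$ accordingly. The function $\ell(t)=t(\kappa-k(t))$ is nonnegative and piecewise affine. Integration over each piece yields

$$\begin{aligned}\mathcal A_-[f]&=-\beta_-f(a)-J_-f'(a)+\mathcal R_-[f],\\ \mathcal A_+[f]&=-\beta_+f(b)+J_+f'(b)+\mathcal R_+[f],\end{aligned} \tag{3.4}$$

where

$$J_-=\ell(a^-),\qquad J_+=\ell(b^+),\qquad \beta_-=-\ell'(a^-),\qquad \beta_+=\ell'(b^+).$$

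The *remote terms* $\mathcal R_-$ and $\mathcal R_+$ are fixed linear combinations of $f$ and $f'$ at points of $T$ strictly below $a$ and strictly above $b$, respectively.

Both $J_\pm$ are nonnegative, and at most one is nonzero. If $J_-=0$ then $\beta_->0$, and if $J_+=0$ then $\beta_+>0$.

## 4 Analysis of the Stationary Equation

Suppose that for infinitely many $N$ there is a maximizer $W$ that is not core–halo. Sections 4 and 5 derive a contradiction. We pass to subsequences freely and take $N$ large. The constants $c,C>0$ may depend on $\Phi$ and on the sequence, and may change from line to line.

### 4.1 The number of levels

Since $\mathcal A[t]=0$, a common shift of the energies does not change $\mathcal A[\psi]$. The finite energies can therefore be varied independently, and

$$\mathcal A[t\,\pi_t(i)]=0\qquad\text{whenever }w_i>0. \tag{4.1}$$

With $Z$ held fixed, the left side is a nonzero combination of the functions $e^{-tE}$, $t\in T$, and $Ee^{-E}$, evaluated at $E=E_i$. By Rolle's theorem such a combination has at most $|T|$ real zeros. Hence $W$ has at most $|T|$ finite energy levels. This is the counting idea of [5].

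### 4.2 Emergence of two blocks

We may assume that the number of levels is constant. We may also assume that the $j$th level, with energy $E^{(j)}$ and multiplicity $m_j$, satisfies $E^{(j)}/L\to e_j\in[0,\infty]$ and $(\ln m_j)/L\to s_j$. Then

$$\psi(t)/L\to\varphi(t)=\max_j(s_j-te_j).$$

By convexity, $S/L\to\varphi-t\varphi'$ away from the kinks of $\varphi$.

Equation (3.2) gives $\Lambda(W)=o(L)$, so $\mu$ has mass $o(L)$ outside any neighbourhood of $\mathcal P$. Consequently all kinks lie in $\mathcal P$, the first affine piece of $\varphi$ has intercept $1$, and $\varphi=0$ for large $t$. In particular, a kink exists.

Choose a kink $\tau$, with adjacent slopes $-e'<-e''$. Choose a threshold $e\in(e'',e')$ different from every $e_j$. These choices will be specified further in Section 5. Split the support of $W$ into

$$A=\{i:E_i<eL\},\qquad B=\{i:eL<E_i<\infty\}.$$

Let $\psi_A,U_A,S_A$ and $\psi_B,U_B,S_B$ be the quantities of Section 2.2 with the sums restricted to the blocks. Put

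$$\xi=\psi_B-\psi_A,\qquad \theta(t)=\pi_t(B)=\frac{e^{\xi(t)}}{1+e^{\xi(t)}},\qquad \Gamma=\min_BE_i-\max_AE_i.$$

The convex functions $\psi_A/L$ and $\psi_B/L$ have finite limits, both equal to $\varphi(\tau)$ at $\tau$. Also $-\xi'=U_B-U_A$. Thus, uniformly on compact subsets of $(0,\infty)$,

$$cL\le\Gamma\le-\xi'(t)\le CL,\qquad \xi(\tau)=o(L). \tag{4.2}$$

### 4.3 Comparison with a core–halo distribution

The function $R_B=L'-S_B$ is nonnegative and nondecreasing. Define measures $\mu_A$ and $\mu_B$ by $\mu_A((t,\infty])=S_A(t)$ and $\mu_B([0,t])=R_B(t)$. Set

$$\Lambda_A=\int_{(\tau,\infty]}(\kappa-k)\,d\mu_A,\qquad \Lambda_B=\int_{[0,\tau)}(\kappa-k)\,d\mu_B .$$

Both are nonnegative. Fubini's theorem gives $\mathcal A_+[\psi_A]=-\Lambda_A$ and $\mathcal A_-[\psi_B]=\kappa L'-\Lambda_B$. Since

$$\psi=\psi_B+\ln(1+e^{-\xi})=\psi_A+\ln(1+e^\xi),$$

we obtain

$$\Lambda=\kappa(L-L')+\Lambda_A+\Lambda_B-\mathcal A_-[\ln(1+e^{-\xi})]-\mathcal A_+[\ln(1+e^{\xi})]. \tag{4.3}$$

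This identity holds for any distribution, any division of its support into two nonempty blocks, and any $\tau\in\mathcal P$. For the trial distribution at $\tau$, with $A=\{1\}$, we have $\Lambda_A=\Lambda_B=0$ and $\xi=L'(1-t/\tau)$. Comparison with trial distributions and (3.4) therefore show that our maximizers satisfy

$$\Lambda(W)=O(N^{-c})\ \text{ if there is a plateau},\qquad \Lambda(W)=O(1)\ \text{ if there is a corner}. \tag{4.4}$$

Return to the chosen kink. Let $W^*$ be the core–halo distribution with halo energy $E^*=(L'-\xi(\tau))/\tau>0$. Put

$$\xi^*=L'-tE^*,\qquad \eta=\xi^*-\xi,\qquad \sigma=S_A+R_B,\qquad G_\pm=\ln\frac{1+e^{\pm\xi}}{1+e^{\pm\xi^*}} .$$

The *defect* $\sigma$ is strictly positive, because $W$ is not core–halo. From $\eta-t\eta'=\sigma$ and $\eta(\tau)=0$ we get

$$\eta(t)=t\int_t^\tau\frac{\sigma(u)}{u^2}\,du. \tag{4.5}$$

Hence $G_->0$ below $\tau$ and $G_+>0$ above $\tau$. Subtracting (4.3) for $W^*$ from (4.3) for $W$, and using the maximality of $W$, gives

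$$\boxed{0\ge\Phi(W^*)-\Phi(W)=\Lambda_A+\Lambda_B-\mathcal A_-[G_-]-\mathcal A_+[G_+].} \tag{4.6}$$

### 4.4 Monotonicity of the defect

The defect may be arbitrarily small. Every error in (4.6) must therefore be estimated relative to it.

**Lemma 1.** *For all $t>0$,*

$$-S_A'\le\big(\max_AE_i-U_A\big)S_A,\qquad R_B'\le\big(2/t+U_B-\min_BE_i\big)R_B. \tag{4.7}$$

*Consequently,*

$$(\ln\sigma-\xi)'\ge\Gamma,\qquad(\ln\sigma+\xi)'\le 2/t-\Gamma. \tag{4.8}$$

*Proof.* Let $\imath\ge0$ be minus the logarithm of the escort probability conditioned on $A$. Its mean is $S_A$, so

$$-tS_A'=\operatorname{Var}\imath\le(\max\imath-S_A)S_A.$$

Since $\max\imath-S_A=t(\max_AE_i-U_A)$, the first bound follows.

For the second, let $y_i=(N-1)\pi_t(i\mid B)$, padded with zeros to $N-1$ entries. Write $\langle\cdot\rangle$ for the arithmetic mean, so that $R_B=\langle y\ln y-y+1\rangle$. For $y\ge0$,

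$$y\ln^2y\le\big(2+\max(0,\ln y)\big)(y\ln y-y+1).$$

Indeed, the right side minus the left vanishes at $y=1$. Its derivative is $-\ln^2y\le0$ for $y<1$, and $(y\ln y-y+1)/y\ge0$ for $y>1$. Therefore

$$tR_B'=\langle y\ln^2y\rangle-R_B^2\le(2+\ln y_{\max}-R_B)R_B,$$

and $\ln y_{\max}-R_B=t(U_B-\min_BE_i)$. This proves (4.7).

Finally, (4.8) follows from $S_A'\le\sigma'\le R_B'$ and $-\xi'=U_B-U_A$. ∎

## 5 Exclusion of Competing Configurations

### 5.1 The plateau case

Suppose that $\mathcal P$ contains a plateau.

**Location of the kink.** By (3.3) and (4.4), $S(t)=O(N^{-c})$ for a fixed $t>\max T$. Since $S(t)\ge\ln(1+e^{-tE_2})$, we have $E_2\ge cL$. Choose the last kink $\tau$ and a threshold below every positive $e_j$. Then $A=\{1\}$.

The law of total variance gives $\psi''\ge\theta(1-\theta)\xi'^2$. By (4.2), this is at least $N^{-C\delta}$ on $[\tau-\delta,\tau+\delta]$, with $C$ independent of the small fixed $\delta>0$. If $\tau$ were not interior to a plateau, $\ell$ would have a positive integral over this interval. For small $\delta$, the bound $\Lambda\ge\int\ell\psi''dt$ would contradict (4.4).

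Thus $a<\tau<b$ for some plateau $[a,b]$. By (4.2) and (4.5), $\xi^*\ge\xi\ge cL$ on $I_-=[\min T,a]$, and $\xi^*\le\xi\le-cL$ on $I_+=[b,\max T]$.

**Decay of $G_\pm$.** Put $Y_\pm=e^{\pm\xi}-e^{\pm\xi^*}$. Since $\xi=\psi_B$ is convex, $\eta$ is positive and concave on $(0,\tau)$. Hence $|\eta'|\le C\eta$ on $I_-$, and there

$$\frac{Y_-'}{Y_-}=-\xi'+\frac{\eta'}{e^\eta-1}=-\xi'+O(1).$$

On $I_+$ we have $Y_+=e^\xi(1-e^\eta)$ with $\eta$ negative and decreasing, so $Y_+'/Y_+\ge\xi'\ge-CL$.

For an upper bound, let $z_i=e^{-\tau E_i}$ for $2\le i\le N$. Their mean is $\bar z=e^{-\tau E^*}$. With $r=t/\tau>1$, Taylor's formula gives

$$Y_+=\sum_{i\ge2}(z_i^r-\bar z^r)=r(r-1)\sum_{i\ge2}\int_{\bar z}^{z_i}(z_i-u)u^{r-2}\,du .$$

The last sum is a positive mixture of powers $u^r$ with $u\le e^{-\tau E_2}$. Hence $Y_+'/Y_+\le-E_2+O(1)$ on $I_+$.

Now $G_\pm=\ln\big(1+Y_\pm/(1+e^{\pm\xi^*})\big)$, and both $Y_\pm$ and $e^{\pm\xi^*}$ are $O(N^{-c})$ on $I_\pm$. Therefore

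$$cL\le \frac{G_-'}{G_-}\le CL\ \text{ on }I_-,\qquad cL\le-\frac{G_+'}{G_+}\le CL\ \text{ on }I_+ .$$

**Conclusion.** The remote terms are thus $o(G_-(a))$ and $o(G_+(b))$. By (3.4),

$$-\mathcal A_-[G_-]\ge(\beta_-+cLJ_--o(1))\,G_-(a)>0,$$

$$-\mathcal A_+[G_+]\ge(\beta_++cLJ_+-o(1))\,G_+(b)>0 .$$

This contradicts (4.6).

### 5.2 Estimates at an isolated peak

From now on there is no plateau, so $\mathcal P$ is finite. The estimates in this subsection hold for any kink and threshold.

Fix $t<\tau$. By (4.2) and (4.8), every $u\in[t,\tau]$ satisfies

$$e^{-\xi(t)}\sigma(u)\le e^{-\Gamma(\tau-t)}e^{-\xi(\tau)}\sigma(\tau)\le N^{-c}\sigma(\tau).$$

By (4.5), $|\eta(t)|+|\eta'(t)|\le C\max_{[t,\tau]}\sigma$. The definition of $G_-$ gives

$$G_-\le e^{-\xi}\eta,\qquad |G_-'|\le e^{-\xi}(|\eta'|+E^*\eta).$$

For $t>\tau$ the same argument applies to $G_+$, with $e^\xi$, $|\eta|$ and the second inequality in (4.8). All remote terms in (4.6) are therefore $O(N^{-c})\sigma(\tau)$.

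At the peak, $G_\pm(\tau)=0$ and $\eta'(\tau)=-\sigma(\tau)/\tau$. Writing $\theta=\theta(\tau)$, inequality (4.6) becomes

$$\Lambda_A+\Lambda_B\le\left[\frac{J_-(1-\theta)+J_+\theta}{\tau}+O(N^{-c})\right]\sigma(\tau). \tag{5.1}$$

To bound the left side from below, put

$$M_A=\max_AE_i,\qquad M_B=\ln y_{\max}(\tau)=L'-\tau\min_BE_i-\psi_B(\tau).$$

Both lie in $[0,CL]$. By (4.7), the density of $\mu_A$ on $(\tau,\infty)$ is at most $M_AS_A(\tau)$. Since $y_{\max}(t)$ is nondecreasing, the density of $\mu_B$ on $(0,\tau)$ is at most $(2+M_B)R_B(\tau)/t$.

Hence at least half the mass of each restricted measure lies at distance at least $c/(1+M_A)$, respectively $c/(1+M_B)$, from $\mathcal P$. Since $\kappa-k(t)\ge c\min(1,\operatorname{dist}(t,\mathcal P))$, we conclude that

$$\Lambda_A\ge\frac{c\,S_A(\tau)}{1+M_A},\qquad\Lambda_B\ge\frac{c\,R_B(\tau)}{1+M_B}. \tag{5.2}$$

### 5.3 The corner case

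Suppose that some kink is a corner, and choose it as $\tau$. Then $J_\pm=0$, so (5.1) and (5.2) give

$$c\,\sigma(\tau)/L\le O(N^{-c})\,\sigma(\tau).$$

This is impossible because $\sigma(\tau)>0$.

### 5.4 The jump case

In the remaining case the only kink is the jump at $\tau=1$, and $\varphi(t)=\max(1-t,0)$.

Summing (4.1) over $B$ gives $\mathcal A[t\theta(t)]=0$. The coefficient of $\theta'(1)$ is nonzero and all other terms are bounded, so $\theta'(1)=O(1)$. Since $\theta'=\theta(1-\theta)\xi'$, we have $\theta(1-\theta)=O(1/L)$ at $t=1$.

Equations (3.4), (4.2) and (4.3) also give, with all functions evaluated at $1$,

$$\Lambda(W)\ge\beta_-\ln(1+e^{-\xi})+\beta_+\ln(1+e^{\xi})+|\xi'|\,[J_-(1-\theta)+J_+\theta]-o(1). \tag{5.3}$$

The loss and the two logarithms are $o(L)$, so the bracket tends to zero. Thus $1-\theta=O(1/L)$ if $J_->0$, and $\theta=O(1/L)$ if $J_+>0$. In either case (5.1) gives

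$$\Lambda_A+\Lambda_B\le C\sigma(1)/L. \tag{5.4}$$

If $J_->0$, then $\beta_+>0$ and $\xi(1)\to\infty$. If $J_+>0$, then $\beta_->0$ and $\xi(1)\to-\infty$. In both cases (5.3) forces $\Lambda(W)\to\infty$. By (4.4) there is no corner, so $\mathcal P=\{1\}$.

We now specify the threshold.

- If $J_->0$, take it below every positive $e_j$, so that $M_A=o(L)$. Here $\kappa-k\ge c$ on $[0,1)$, so $\Lambda_B\ge cR_B(1)$.
- If $J_+>0$, take it above every $e_j<1$. Then $\min_BE_i=L+o(L)$ and $\psi_B(1)=o(L)$, so $M_B=o(L)$. Here $\kappa-k\ge c$ on $(1,\infty]$, so $\Lambda_A\ge cS_A(1)$.

Together with (5.2), either choice gives $L(\Lambda_A+\Lambda_B)/\sigma(1)\to\infty$. This contradicts (5.4).

## 6 The Universal Core–Halo Theorem

**Theorem 1 (Core–halo universality).** *Let $\Phi=\sum_j\gamma_jH_{\alpha_j}$ be a fixed finite combination with orders in $(0,\infty)$, and let $\kappa$ be the maximum of its kernel.*

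1. *If $\kappa=\max(0,\sum_j\gamma_j)$, then for every $N$ the maximum of $\Phi$ on $\Delta_N$ is attained at a Dirac distribution or at the uniform distribution.*
2. *Otherwise there is $N_0(\Phi)$ such that, for all $N\ge N_0(\Phi)$, every maximizer of $\Phi$ on $\Delta_N$ satisfies*
$$\boxed{W\cong(w_c,w_h,\dots,w_h),\qquad w_c>w_h>0.}$$

*Every complexity falls under the second alternative.*

*Proof.* Equation (3.1) gives $\Phi\le\kappa L$. The Dirac and uniform distributions have values $0$ and $L\sum_j\gamma_j$, which proves the first statement.

Otherwise (3.3) holds. Sections 4 and 5 then show that maximizers of any other form exist for only finitely many $N$.

A complexity has $\sum_j\gamma_j=0$ and a nonzero kernel $k\ge0$, so it satisfies (3.3). ∎

## 7 The Inverse Problem at Fixed Size

We now fix $N$ and let the complexity vary. Call $W\in\Delta_N$ *admissible* if $w_1>w_2$ and $w_N>0$.

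### 7.1 Rigid distributions

Call $W$ *rigid* if, for every $r\ge1$ and all $V_1,\dots,V_r\in\Delta_N$,

$$W^{\otimes r}\cong V_1\otimes\dots\otimes V_r\quad\Longrightarrow\quad V_j\cong W\ \text{ for all }j .$$

The relation on the left is equivalent to $Z_W^r=\prod_jZ_{V_j}$.

We parametrize ordered distributions $V$ by $x_i=v_i/v_1$, $i\ge2$. These coordinates range over the compact set $X=\{1\ge x_2\ge\dots\ge x_N\ge0\}$, and

$$\psi_x(t)=\ln\Big(1+\sum_{i\ge2}x_i^t\Big).$$

Let $x^0$ represent an admissible $W$, and fix a closed ball $O\subset(0,1)^{N-1}$ centred at $x^0$. In $C^2(O)$,

$$\psi_x(t)\to L\quad(t\to0),\qquad\psi_x(t)\to0\quad(t\to\infty). \tag{7.1}$$

Let $\Sigma\subset(0,\infty)$ be the additive semigroup generated by $E_2(W),\dots,E_N(W)$. It has finitely many elements in each bounded interval. Appendix A proves the following dichotomy.

**Lemma 2.** *For admissible $W$, at least one of the following holds.*

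*(a) There are a balanced $\Psi$ and $c>0$ with $\Psi(x)\le\Psi(x^0)-c|x-x^0|^2$ on $X$.*

*(b) There are at most countably many admissible $V_j\not\cong W$, with all positive energies in $\Sigma$, and weights $\nu_j>0$ of sum one, such that*

$$\psi_W(t)=\sum_j\nu_j\psi_{V_j}(t)\qquad\text{for all large }t. \tag{7.2}$$

### 7.2 Reduction to a finite factorization

**Lemma 3.** *In case (b), $W$ is not rigid.*

*Proof.* For large $t$, each logarithm in (7.2) expands as a series in $e^{-ts}$, $s\in\Sigma$, with rational coefficients. The convergence is absolute and uniform in $j$. Thus (7.2) holds coefficient by coefficient. We first show that only finitely many distinct $V_j$ occur.

The group generated by $\Sigma$ is free abelian of finite rank. Approximating its inclusion in $\mathbb R$ by a rational homomorphism and clearing denominators gives a homomorphism $\phi$ into $\mathbb Z$ that is positive on $\Sigma$. Its fibres in $\Sigma$ are finite. Define

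$$F_V(z)=1+\sum_{i\ge2}z^{\phi(E_i(V))}.$$

Summing the coefficient identities over fibres gives, near $z=0$,

$$\ln|F_W|=\sum_j\nu_j\ln|F_{V_j}|. \tag{7.3}$$

Consider all polynomials $1+z^{n_1}+\dots+z^{n_m}$ with $0\le m<N$ and $n_i\ge1$. This family is countable, and it is compact under locally uniform convergence in the open unit disc. The union of its zero sets is therefore countable and relatively closed in the disc, so it has connected open complement. On compact subsets of that complement, all these polynomials are uniformly bounded away from zero. Both sides of (7.3) are harmonic there, and hence agree there.

Since $|F_{V_j}|\le N$ on the disc, it follows that

$$|F_W/N|\le|F_{V_j}/N|^{\nu_j}.$$

By continuity this holds on the closed disc. Thus every zero of $F_{V_j}$ in the closed disc is a zero of $F_W$.

An irreducible factor of $F_{V_j}$ in $\mathbb Z[z]$ has constant term $\pm1$. It therefore has a zero in the closed disc, and so divides $F_W$. A polynomial with at most $N$ terms has no nonzero root of multiplicity $N$ or more, by the Vandermonde determinant. Hence $\deg F_{V_j}\le(N-1)\deg F_W$, which leaves finitely many possible $V_j$.

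The coefficient identities and $\sum_j\nu_j=1$ now form a rational linear system in finitely many unknowns. It has a positive real solution, and therefore a positive rational solution $\nu_j=r_j/r$. Exponentiating gives $Z_W^r=\prod_jZ_{V_j}^{r_j}$. ∎

### 7.3 Restoring nonnegativity

**Lemma 4.** *In case (a), $W$ is the unique maximizer, up to permutation, of a complexity.*

*Proof.* We use the escort disequilibrium $D_q=P_{2q}/P_q^2$ of [7]. It satisfies

$$-\ln D_q=2\psi(q)-\psi(2q)=2q\int_q^{2q}\frac{S(t)}{t^2}\,dt .$$

For $q\ge2$, the functional $\Theta_q=\ln(D_q/D_{1/q})$ is therefore balanced. Its kernel lies in $[0,1]$ and equals $1$ on $[2/q,q]$. In particular $\Theta_q\le L$. By (7.1), $\Theta_q\to L$ in $C^2(O)$ as $q\to\infty$.

Choose finitely many balanced functionals whose gradients at $x^0$ form a basis for the gradients of all balanced functionals. Subtract from $\Theta_q$ a combination of them to obtain $\widetilde\Theta_q$ with zero gradient at $x^0$. The coefficients of this correction tend to zero. Taylor's formula on $O$, and the bound $\Theta_q\le L$ outside $O$, give

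$$\widetilde\Theta_q(x)-\widetilde\Theta_q(x^0)\le o(1)\,|x-x^0|^2\qquad\text{uniformly on }X.$$

Fix $M$ larger than the supremum of the absolute value of the kernel of $\Psi$. For large $q$, the functional $\Psi+M\widetilde\Theta_q$ has $x^0$ as its unique maximizer on $X$.

The kernels of $\Psi$ and of the correction are supported in a fixed compact subinterval of $(0,\infty)$, which eventually lies inside $[2/q,q]$. Hence the total kernel is nonnegative and nonzero for large $q$. ∎

### 7.4 The realization theorem

**Theorem 2 (Maximizers at fixed size).** *Let $W\in\Delta_N$ have positive entries and a single largest entry. Then $W$ is, up to permutation, the unique maximizer on $\Delta_N$ of some complexity if and only if $W$ is rigid.*

*Proof.* Suppose that $W$ is the unique maximizer of $\Phi$ and that $W^{\otimes r}\cong\bigotimes_jV_j$. Additivity gives $r\Phi(W)=\sum_j\Phi(V_j)$. Each $V_j$ is then a maximizer, so $V_j\cong W$.

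Conversely, if $W$ is rigid, Lemma 3 excludes case (b) of Lemma 2. Lemma 4 supplies the complexity. ∎

## 8 Structural Consequences and Examples

### 8.1 Almost every distribution is maximally complex

**Corollary 1.** *Let $W$ be admissible, and suppose that no positive energy of $W$ is a sum of two or more of its positive energies, with repetitions allowed. Then $W$ is the unique maximizer, up to permutation, of some complexity. Such distributions form an open set of full measure in $\Delta_N$.*

*Proof.* Suppose $Z_W^r=\prod_jZ_{V_j}$. Then each $V_j$ is admissible, with positive energies in $\Sigma$.

Let $E$ be a positive energy of $W$. It is not a sum of two elements of $\Sigma$. Comparing coefficients of $e^{-tE}$ therefore shows that its total multiplicity in the $V_j$ is $r$ times its multiplicity in $W$. This accounts for all $r(N-1)$ positive energies of the $V_j$.

Thus $Z_W$ is both the arithmetic and the geometric mean of the $Z_{V_j}$, so they are all equal. Hence $W$ is rigid and Theorem 2 applies.

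In energy coordinates, the excluded admissible distributions form a locally finite union of hyperplanes. ∎

In particular, for every $N\ge3$ some complexity has no core–halo maximizer on $\Delta_N$. The threshold in Theorem 1 must depend on $\Phi$.

### 8.2 Geometric distributions

**Corollary 2.** *Let $0<\rho<1$ and $w_i\propto\rho^{i}$ for $1\le i\le N$. Then $W$ is the unique maximizer, up to permutation, of some complexity if and only if $N$ is prime.*

*Proof.* Put $z=\rho^t$ and $f_n(z)=1+z+\dots+z^{n-1}$, so that $Z_W=f_N(z)$. In any factorization of $Z_W^r$, each $Z_{V_j}$ is an integer polynomial in $z$ with constant term $1$ and value $N$ at $z=1$. If $N$ is prime, $f_N$ is irreducible, so each factor equals $f_N$.

If $N=mn$ with $m,n>1$, then

$$f_N(z)^2=\big[f_m(z)f_n(z)\big]\,\big[f_m(z^n)f_n(z^m)\big].$$

Both brackets are partition functions of $N$-state distributions. The first differs from $f_N$, since its coefficient of $z$ is $2$. Now apply Theorem 2. ∎

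These polynomial arguments come from the theory of relabelled dice [11]. For $N=6$, the two brackets are Sicherman's dice $(1,2,2,3,3,4)$ and $(1,3,4,5,6,8)$.

### 8.3 Competing peaks

All three types of peak occur for familiar measures. The kernel of $\Phi_q$ has the plateau $[1,q]$, that of $H_2-H_3$ has a corner at $2$, and that of $H_1-H_2$ has a jump.

The complexity

$$H_{1/3}-H_{1/2}+2H_2-2H_3$$

has two corners of equal height $1/2$, at $t=1/2$ and $t=2$. For $N=n^2$, take the product of the two corresponding trial distributions on $n$ states. By (4.3) and additivity, its loss is bounded. Yet it is asymptotically uniform on $\sqrt N$ states, so its total variation distance from the core–halo family tends to one. Distributions within a constant of the maximum can thus be far from every exact maximizer.

### 8.4 Continuous counterpart

A step density on $N$ equal subintervals has the same value of any balanced functional as its vector of cell probabilities. By (3.2), every complexity is therefore unbounded over the bounded densities on an interval. This is known for $H_1-H_2$ [3]. In particular, the vanishing-core limit in [7] does not correspond to a finite maximum.

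## 9 Conclusions and Future Perspectives

Among finite combinations of Rényi entropies of positive finite orders, the universality proposed in [7] holds for large systems: each fixed complexity eventually has only core–halo maximizers. On a fixed state space, almost any distribution is the most complex one for a suitable measure.

Both proofs are non-effective. It remains to bound $N_0(\Phi)$ in terms of the orders and coefficients, and to determine how many entropies are needed to realize a given rigid distribution. Theorem 2 also leaves open distributions with zero entries or a repeated largest entry.

## Appendix A. Derivation of the Mixture Identity

We prove Lemma 2. The separation argument follows the pattern of the classical derivation of the Lévy–Khintchine formula from a maximum principle.

### A.1 Separation

Let $\widehat X$ be the closure of the set of pairs $(x,(x-x^0)/|x-x^0|)$ with $x\in X\setminus\{x^0\}$. It is compact. If $F$ is continuous on $X$ and $C^2$ on $O$, then

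$$\widehat F(x)=\frac{F(x)-F(x^0)-\nabla F(x^0)\cdot(x-x^0)}{|x-x^0|^2}$$

extends continuously to $\widehat X$. Its value at an added point $(x^0,u)$ is $\frac12\nabla^2F(x^0)[u,u]$.

Assume that (a) fails. Consider the functions $\widehat\Psi$ with $\Psi$ balanced and $\nabla\Psi(x^0)=0$. They form a subspace of $C(\widehat X)$ containing no strictly negative function. By the Hahn–Banach and Riesz theorems, some probability measure $\omega$ on $\widehat X$ annihilates this subspace. Hence there is a vector $p$ such that

$$\mathcal M[F]=\int\widehat F\,d\omega-p\cdot\nabla F(x^0)$$

vanishes on every balanced functional.

Put $\nu=|x-x^0|^{-2}\omega$ on $X\setminus\{x^0\}$. Then

$$\Big|\mathcal M[F]-\int_{X\setminus O}F\,d\nu\Big|\le C\|F\|_{C^2(O)}. \tag{A.1}$$

Moreover, $\mathcal M$ annihilates constants, and $\mathcal M[F]=\int F\,d\nu$ whenever $F$ vanishes near $x^0$.

### A.2 Exclusion of boundary configurations

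If $\sum a_j=\sum a_jt_j=0$, then $\sum a_j\psi(t_j)=\sum a_j(1-t_j)H_{t_j}$ is balanced. Therefore $t\mapsto\mathcal M[\psi(t)]$ is affine. It is bounded by (7.1) and (A.1), so it is constant.

Let $m(x)$ be the multiplicity of the largest entry and $n(x)$ the size of the support. Letting $t\to\infty$ and $t\to0$ shows that this constant equals both

$$\int\ln m(x)\,d\nu\ge0\qquad\text{and}\qquad\int\ln\frac{n(x)}N\,d\nu\le0 .$$

Hence $\mathcal M[\psi(t)]=0$ for all $t$, and $\nu$-almost every point is admissible.

Choose $g>0$ with $-\ln x_i\ge g$ for all $x\in O$ and all $i\ge2$. By (A.1), as $t\to\infty$,

$$\int_{X\setminus O}\psi_x(t)\,d\nu=O(t^2e^{-gt}).$$

Since $\psi_x(t)\ge\frac12e^{-tE_2(x)}$, we have $E_2(x)\ge g$ for $\nu$-almost every $x$.

### A.3 Restriction of the energies

For a function $f$ on $(0,\infty)$, define

$$\lambda_x(f)=\sum_{n\ge1}\frac{(-1)^{n+1}}n\sum_{i_1,\dots,i_n\ge2}f\big(E_{i_1}(x)+\dots+E_{i_n}(x)\big).$$

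Fix $t_*$ with $Ne^{-gt_*}\le1$. Then $\mathcal M[\lambda(f)]$ is continuous in the norm

$$\sup_{s\ge g}e^{t_*s}\big(|f(s)|+|f'(s)|+|f''(s)|\big).$$

It vanishes for $f(s)=e^{-ts}$ with $t\ge t_*$, because then $\lambda_x(f)=\psi_x(t)$.

Any $f\in C_c^\infty(0,\infty)$ can be written as $e^{-t_*s}h(e^{-s})$ with $h\in C^2[0,1]$. Approximating $h$ by polynomials in $C^2[0,1]$ gives $\mathcal M[\lambda(f)]=0$.

If the support of $f$ avoids $\Sigma$, then $\lambda_x(f)$ vanishes for $x$ near $x^0$. Therefore

$$\int\lambda_x(f)\,d\nu=0. \tag{A.2}$$

Let $s_*$ be the $\nu$-essential infimum of the smallest positive energy of $x$ outside $\Sigma$, with the convention $\min\emptyset=\infty$. Suppose $s_*<\infty$.

A sum of two or more positive energies that lies outside $\Sigma$ has a summand outside $\Sigma$. For almost every $x$, such a sum is at least $s_*+g$. Hence, for $f\ge0$ supported in $(0,s_*+g)\setminus\Sigma$, equation (A.2) reads

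$$\int\sum_{i\ge2}f(E_i(x))\,d\nu=0 .$$

Thus almost no $x$ has an energy in this set, which contradicts the definition of $s_*$. So $\nu$-almost every $x$ has all its positive energies in $\Sigma$.

### A.4 Elimination of the local terms

The points with all positive energies in $\Sigma$ are countable and do not accumulate at $x^0$. Thus $\nu$ is a finite atomic measure. Differentiating $\psi_x(t)$ in $x$ gives

$$0=\mathcal M[\psi(t)]=Q_0(t)+tQ_1(t)+t^2Q_2(t).$$

Here $Q_1$ is a linear combination of the escort probabilities $\pi_t(i)$, $i\ge2$, of $W$, and

$$Q_0=\int(\psi_x-\psi_{x^0})\,d\nu,\qquad Q_2=\frac12\int_{\{x=x^0\}}\operatorname{Var}_{\pi_t}\Big(0,\frac{u_2}{x^0_2},\dots,\frac{u_N}{x^0_N}\Big)\,d\omega .$$

For large $t$, each $Q_j$ is an absolutely convergent series in $e^{-ts}$, $s\in\Sigma$. If any coefficient were nonzero, the smallest such $s$ would contribute a nonzero polynomial times $e^{-ts}$, which the remaining terms could not cancel as $t\to\infty$. Hence all three series vanish.

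The variance in $Q_2$ is positive for every unit vector $u$. So $\omega$ has no mass over $x^0$, and therefore $\nu\ne0$. Dividing $Q_0=0$ by the total mass of $\nu$ gives (7.2). ∎
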